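# Sharp Bounds on the Bayes Error Given Many Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give asymptotically matching lower and upper bounds on the amount by which the supremum Bayes error given $n$ moments exceeds the true Bayes error. On the line they hold for any number of classes, any priors, and all moment-determinate distributions with finitely many transversal decision points. For Gaussian classes we find the exact leading term in every dimension.

## I. Introduction

Many classifiers see each class only through some of its moments. Different distributions share those moments, and some are harder to tell apart than the true ones. Let $R^*$ be the true Bayes error, and let $W_n$ be the supremum Bayes error over all class-conditional distributions with the correct first $n$ moments. How much larger than $R^*$ is $W_n$?

Frigyik and Gupta [1] bound $W_n$ from below on the line by giving all classes an atom at a common location. Their main theorem treats two moments, and they indicate how the construction extends to $n$ moments. Their upper bound covers two classes and two moments. The shared atom loses its force as moments are added: for atomless distributions determined by their moments, the resulting bound tends to zero, although $W_n\ge R^*$.

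We replace the atom by an oscillation, and prove that the new lower bound is asymptotically exact:
$$
W_n=R^*+\frac{1+o(1)}{12}\sum_b s_bh_b^2 . \tag{1}
$$
The sum is over the points where the Bayes classifier changes its decision, and $s_b$ is the difference in slope of the two prior-weighted densities that cross there. The length $h_b$ is the largest atom that the moments allow either class to have there, divided by the common density. No tail condition is needed beyond determinacy, and without determinacy $W_n$ does not converge to $R^*$. For Gaussian classes in $\mathbb R^d$ we show that $n(W_n-R^*)$ converges to an explicit integral over the decision boundary.

These results are asymptotic in $n$, and they say how many moments are needed for a given small excess error. They do not change the bound of [1] for two classes and two moments, which is already exact (Lemma IV.1).

The closest later work concerns two equally likely classes, for which $1-2W_n$ is the least total variation distance compatible with the moments. Nishiyama [2] found it for $n=2$ on the line. Lasserre [3] gave semidefinite relaxations for every even $n$ and proved that they converge under a tail condition; that theorem gives no rate. Magesh et al. [4] construct robust multiclass tests from moment constraints by optimization. Eichinger, Lukić and Simanek [5] showed that the ratio of the largest atom to the density is asymptotically the spacing of the zeros of the orthogonal polynomials. This gives $h_b$ a meaning, though we do not use their theorem. We know of no earlier determination of the leading term of $W_n-R^*$.

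Section II fixes notation. Sections III and IV prove the two halves of (1), Section V treats Gaussians, and Section VI lists open questions. The appendix proves the facts we need about truncated moment problems.

## II. Bayes Error

There are $G$ classes. Let $\mu_i$ be the distribution of class $i$ on $\mathbb R^d$ multiplied by its prior $p(i)>0$. We assume that $\mu_i$ has all moments and is not carried by the zero set of a nonzero polynomial. It is *determinate* if no other positive measure has the same moments of all orders.

A classifier is a measurable map $\psi$ from $\mathbb R^d$ to the probability simplex. For finite positive measures $\rho=(\rho_1,\dots,\rho_G)$ put
$$
E(\psi,\rho)=\sum_i\int(1-\psi_i)\,d\rho_i,\qquad R(\rho)=\min_\psi E(\psi,\rho).
$$
The functional $R$ is monotone and positively homogeneous, and $R^*=R(\mu)$. Let $\mathcal M_n(\mu_i)$ be the set of positive measures with the same moments of total order $0,\dots,n$ as $\mu_i$. Then
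$$
W_n=\sup\{R(\nu):\nu_i\in\mathcal M_n(\mu_i)\text{ for all }i\}.
$$
Throughout, $n\ge2$, $k=\lfloor n/2\rfloor$, and $\mathrm i=\sqrt{-1}$. Constants never depend on $n$ or $\nu$.

Until Section V we take $d=1$. The *Christoffel function* of $\mu_i$ is
$$
\ell_i(x)=\min\Big\{\int Q^2d\mu_i:\ Q\text{ real},\ \deg Q\le k,\ Q(x)=1\Big\}=\frac1{v(x)^TA_i^{-1}v(x)},
$$
where $v(x)=(1,x,\dots,x^k)^T$ and $A_i=\int vv^Td\mu_i$ is the Hankel matrix of the moments.

We call the problem *transversal* if there are points $x_1<\dots<x_B$, with $B\ge1$, such that:

1. Some Bayes classifier $\hat y$ selects a single class on each component of $\mathbb R\setminus\{x_1,\dots,x_B\}$.
2. Near each $x_b$, every $\mu_i$ has a density $f_i$ that is continuous at $x_b$.
3. The value $f_b^*=\max_if_i(x_b)$ is positive and is attained by exactly two classes $i_b,j_b$. Their densities are differentiable at $x_b$, with $s_b=f_{i_b}'(x_b)-f_{j_b}'(x_b)>0$.

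Densities need not exist elsewhere. The classes $i_b,j_b$ are called *active*; they are the classes that $\hat y$ selects. Define
$$
h_b=\frac{\max\{\ell_{i_b}(x_b),\ell_{j_b}(x_b)\}}{f_b^*},\qquad \Theta_n=\frac1{12}\sum_{b=1}^Bs_bh_b^2 .
$$

## III. Lower Bounds for the Worst-Case Error

As in [1], we prescribe part of each distribution and obtain the rest from a truncated moment problem. Here the prescribed part may be any measure. The first lemma holds in every dimension.

**Lemma III.1.** *Let $\eta\ge0$, and let $\rho_i$ be positive measures with finite moments. Suppose that $\int r\,d\rho_i\le(1+\eta)\int r\,d\mu_i$ for all $i$ and all nonnegative polynomials $r$ of degree at most $n$. Then $W_n\ge R(\rho)/(1+\eta)$.*

*Proof.* Let $0<\theta<1/(1+\eta)$. The functional $r\mapsto\int r\,d(\mu_i-\theta\rho_i)$ is strictly positive on nonzero nonnegative polynomials of degree at most $n$. By Appendix A it is represented by a positive measure $\tau_i$. Then $\nu_i=\theta\rho_i+\tau_i$ lies in $\mathcal M_n(\mu_i)$, and $R(\nu)\ge\theta R(\rho)$. ∎

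On the line, nonnegative polynomials are sums of squares, so it suffices to test $r=Q^2$ with $\deg Q\le k$. The choice $\rho_i=\ell_i(\Delta)\delta_\Delta$ gives
$$
W_n\ge L_n:=\sup_\Delta\Big[\sum_i\ell_i(\Delta)-\max_i\ell_i(\Delta)\Big]. \tag{2}
$$
For $n=2$, with means $m_i$ and variances $\sigma_i^2$, we have $\ell_i(\Delta)=p(i)\sigma_i^2/(\sigma_i^2+(\Delta-m_i)^2)$. So (2) is then the bound in the main theorem of [1]. For determinate atomless classes, $\ell_i$ decreases to zero pointwise as $n$ grows [6]. It also vanishes at infinity, so Dini's theorem gives $L_n\to0$.

To do better we need to know which changes of a density the moments can detect. The next lemma, proved in Appendix B, shows that there is a sharp cutoff frequency.

**Lemma III.2.** *Let $\mu$ be a positive measure on $\mathbb R$ with all moments finite and with Christoffel function $\ell$. Suppose that near $x_0$ it has a density $f$ that is continuous and positive at $x_0$. There are numbers $\Omega_n\ge0$ with the following properties. Fix $\varepsilon\in(0,1)$, an integer $N\ge1$, and a smooth function $a$ supported in a sufficiently small neighborhood of $x_0$ (depending on $\varepsilon$ but not on $n$).*

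*(a) For all real $Q$ of degree at most $k$ and all $|t|\ge\max\{1,(1+\varepsilon)\Omega_n\}$,*
$$\Big|\int Q^2a\,e^{\mathrm itx}dx\Big|\le C|t|^{-N}\int Q^2d\mu .$$

*(b) If $\mu$ is determinate then $\Omega_n\to\infty$. Otherwise $\Omega_n$ is bounded.*

*(c) If $\mu$ is determinate then, uniformly in $\nu\in\mathcal M_n(\mu)$ and $|t|\le(1-\varepsilon)\Omega_n$,*
$$\int a\,e^{\mathrm itx}\,d(\nu-\mu)=O(\Omega_n^{-N}).$$
*Also $\int w\,d(\nu-\mu)=O(\Omega_n^{-N})$ for each fixed smooth $w$ whose derivative has compact support.*

*(d) If $\mu$ is determinate then $\Omega_n\ell(x_0)\to2\pi f(x_0)$.*

In a transversal problem, let $\omega_b$ be the smaller of the cutoffs of $\mu_{i_b}$ and $\mu_{j_b}$ at $x_b$. If the active classes are determinate, then
$$
\omega_b\to\infty,\qquad h_b\sim2\pi/\omega_b. \tag{3}
$$

Our oscillation is the Fejér kernel
$$F_M(x)=1+2\sum_{m=1}^{M-1}(1-m/M)\cos mx,\qquad 0\le F_M\le M.$$
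For smooth compactly supported $A$, integration by parts gives $\int_{-\infty}^0xA(x)\cos tx\,dx=A(0)t^{-2}+O(t^{-3})$. Therefore
$$
\int_{-\infty}^0xA(x)\big(F_M(Tx)-1\big)dx=\frac{\kappa_MA(0)}{T^2}+O(T^{-3}), \tag{4}
$$
where $\kappa_M=2\sum_{m=1}^{M-1}(1-m/M)m^{-2}$ tends to $\pi^2/3$ as $M\to\infty$.

**Theorem III.1.** *Suppose the problem is transversal. If all active classes are determinate, then*
$$W_n\ge R^*+(1-o(1))\Theta_n .$$
*If some active class is not determinate, then $\inf_nW_n>R^*$.*

*Proof.* Assume first that the active classes are determinate, and fix $\varepsilon\in(0,1)$ and $M\ge2$. We describe the construction at one point $x_b$, translated to $0$, and drop the subscript from $i_b,j_b,s_b$. Put $D=f_i-f_j$. Choose an even smooth $a$ with $0\le a\le1$ and $a(0)=1$. Take its support so small that Lemma III.2 applies to both classes and that, on the support,
$$
D(x)/x\ge(1-\varepsilon)s\quad(x\ne0),\qquad \min(f_i,f_j)-Ms|x|>\max\{0,\ f_l:l\ne i,j\}.
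$$
The supports for different $b$ are taken to be disjoint. Set
$$
T_b=(1+\varepsilon)\omega_b,\qquad g(x)=(1-\varepsilon)s\,x\,a(x)\big(F_M(T_bx)-1\big).
$$
If class $i$ has the smaller cutoff, add $g$ to $f_i$. Otherwise subtract $g$ from $f_j$. Doing this at every $x_b$ produces measures $\rho_l$.

Since $|g|\le Ms|x|$, these measures are positive, and classes $i,j$ still dominate the others on the support of $a$. The difference of their densities is now
$$
D+g=\big[D-(1-\varepsilon)sxa\big]+(1-\varepsilon)sxa\,F_M(T_bx).
$$
Each of the two terms is zero or has the sign of $x$. Hence $\hat y$ is a Bayes classifier for $\rho$ too. The change at $x_b$ adds $\int_{-\infty}^0g$ or $-\int_0^\infty g$ to its error, and these are equal because $g$ is odd. Their value is given by (4).

The function $g$ is a fixed linear combination of the functions $xa(x)e^{\pm\mathrm imT_bx}$ with $1\le m<M$. By Lemma III.2(a), the hypothesis of Lemma III.1 holds with $\eta=O(\sum_bT_b^{-3})$. Thus
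$$
W_n\ge R^*+\sum_b\Big[(1-\varepsilon)\kappa_Ms_bT_b^{-2}-CT_b^{-3}\Big]. \tag{5}
$$
By (3),
$$
\liminf_n\frac{W_n-R^*}{\Theta_n}\ge\frac{1-\varepsilon}{(1+\varepsilon)^2}\cdot\frac{3\kappa_M}{\pi^2}.
$$
Let $\varepsilon\to0$ and $M\to\infty$.

If an active class is not determinate, perturb only that class, at one of its decision points. Its cutoff is bounded, so every sufficiently large constant is an admissible frequency $T_b$ for all $n$ at once. Then (5) holds with a single term, which is positive for large $T_b$ and independent of $n$. ∎

## IV. Upper Bounds for the Worst-Case Error

Any classifier bounds $W_n$ from above by its own worst-case error. We first use the rule that selects the largest Christoffel function, a type of rule studied in [7], to see how far (2) can be from the truth at a fixed $n$.

**Lemma IV.1.** *For every $n\ge2$ we have $W_n\le G(k+1)L_n$. If $G=2$, then $W_n\le kL_n$.*

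*Proof.* Wherever this rule does not select class $i$, we have $\ell_i\le L_n$. So class $i$ contributes at most $L_n\int\ell_i^{-1}d\nu_i=L_n\operatorname{tr}(A_i^{-1}A_i)=(k+1)L_n$ to the error.

If $G=2$, then $R(\nu)$ is the mass of $\nu_1\wedge\nu_2$. Unless this measure is carried by at most $k$ points, replace it by its $k$-point Gauss quadrature. This preserves the moments of order below $2k$ and does not increase the moment of order $2k$. It therefore increases no $\int Q^2$ with $\deg Q\le k$. Each of the at most $k$ atoms then has mass at most $\min(\ell_1,\ell_2)\le L_n$. ∎

For $G=n=2$ this gives $W_2=L_2$, which for equal priors is the result of [2].

To match Theorem III.1 we randomize the Bayes classifier near each $x_b$, using only frequencies below the cutoff. The right profile is Vaaler's function
$$
H(x)=\Big(\frac{\sin\pi x}{\pi}\Big)^2\Big(\sum_{m\ne0}\frac{\operatorname{sgn}m}{(x-m)^2}+\frac2x\Big).
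$$
Vaaler [8, Section 2] shows that $|H|\le1$ on $\mathbb R$ and that
$$
H'(x)=2\int_{-1}^1J(t)e^{2\pi\mathrm itx}dt,\qquad J(t)=\pi t(1-|t|)\cot\pi t+|t| .
$$
Since $H(x)=x\int_0^1H'(\theta x)\,d\theta$, there is a finite measure $\tau$ with
$$
H(x)=x\int_{-1}^1e^{2\pi\mathrm itx}d\tau(t). \tag{6}
$$

For $x>0$,
$$1-H(x)=\Big(\frac{\sin\pi x}{\pi}\Big)^2\Big(\frac1{x^2}+2\sum_{m\ge1}\frac1{(x+m)^2}-\frac2x\Big)=O(x^{-3})\quad(x\to\infty).$$
The odd function $\operatorname{sgn}-H$ satisfies
$$\int(\operatorname{sgn}x-H(x))e^{-2\pi\mathrm itx}dx=\frac{1-J(t)}{\pi\mathrm it}=\frac{\pi t}{3\mathrm i}+O(t^2).$$
Differentiating at $t=0$ and using $|H|\le1$ gives
$$
\int|x|\,|\operatorname{sgn}x-H(x)|\,dx=\frac16 . \tag{7}
$$

**Theorem IV.1.** *Suppose the problem is transversal and all active classes are determinate. Then $\Theta_n\to0$ and*
$$W_n=R^*+(1+o(1))\Theta_n .$$

*Proof.* By (3) and Theorem III.1, only the upper bound remains. Fix $\varepsilon\in(0,1)$ and use the same local notation at $x_b=0$. Choose a smooth $a$ with $0\le a\le1$ and $a=1$ near $0$. Take its support so small that Lemma III.2 applies to both classes, that $|D|\le(1+\varepsilon)s|x|$ on it, and that the supports for different $b$ are disjoint. Put $h=2\pi/((1-\varepsilon)\omega_b)$. On the support of $a$ define
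$$
\psi_i=a\,\frac{1+H(x/h)}2+(1-a)\mathbb 1_{x>0},\qquad\psi_j=1-\psi_i .
$$
Outside these supports let $\psi$ follow $\hat y$. By (7), the contribution of $x_b$ to $E(\psi,\mu)-R^*$ is
$$
\frac12\int a|D|\,|\operatorname{sgn}x-H(x/h)|\,dx\le\frac{(1+\varepsilon)sh^2}{12}.
$$

Now replace $\mu$ by any admissible $\nu$. An inactive class has $\psi_l=0$, so its error does not change. For an active class, $\psi_l$ is a smooth function independent of $n$, with compactly supported derivative, plus one term $\pm\frac12aH(x/h)$ for each of its decision points. By (6), each such term is $\pm(2h)^{-1}$ times a $\tau$-integral of functions $xa(x)e^{\mathrm itx}$ with $|t|\le(1-\varepsilon)\omega_b$. Lemma III.2(c) with $N=4$ gives
$$
E(\psi,\nu)-E(\psi,\mu)=O\Big(\sum_b\omega_b^{-3}\Big)=o(\Theta_n)
$$
uniformly in $\nu$. Since $R(\nu)\le E(\psi,\nu)$, (3) yields
$$\limsup_n\frac{W_n-R^*}{\Theta_n}\le\frac{1+\varepsilon}{(1-\varepsilon)^2}.$$
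Let $\varepsilon\to0$. ∎

The rate can now be read from known Christoffel functions. For example, suppose the classes are supported on $[-1,1]$ and have continuous positive densities there. Then $k\ell_i(x)\to\pi\sqrt{1-x^2}f_i(x)$ for $|x|<1$ [9], so a transversal problem has
$$
W_n-R^*\sim\frac{\pi^2}{3n^2}\sum_bs_b(1-x_b^2).
$$

## V. Comparison With the Gaussian Bayes Error

We now allow any dimension and take $\mu_i=p(i)\mathcal N(m_i,\Sigma_i)$, with $\Sigma_i$ positive definite and with distinct densities $f_i$. This is the model of quadratic discriminant analysis. Let $\Gamma$ be the set on which $\max_if_i$ is attained more than once. Let $S$ be $(d-1)$-dimensional Hausdorff measure, which is counting measure if $d=1$.

A point of $\Gamma$ is *regular* if exactly two classes $i,j$ attain the maximum and $\nabla f_i\ne\nabla f_j$. At such a point let $\mathbf e$ be a unit normal to $\Gamma$, and put
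$$
\zeta=|\nabla f_i-\nabla f_j|\,\max\{\mathbf e^T\Sigma_i\mathbf e,\ \mathbf e^T\Sigma_j\mathbf e\}.
$$

Write $\lambda=2\sqrt k$ and $\|\xi\|_i=(\xi^T\Sigma_i\xi)^{1/2}$. The following counterpart of Lemma III.2 is proved in Appendix C.

**Lemma V.1.** *Fix $N$, a smooth compactly supported function $a$, and a smooth real function $u$. The estimates (b) and (c) are uniform in $\nu_i\in\mathcal M_n(\mu_i)$.*

*(a) If $\|\nabla u\|_i>1$ on the support of $a$, then $|\int r\,ae^{\mathrm i\lambda u}dx|\le C\lambda^{-N}\int r\,d\mu_i$ for all nonnegative polynomials $r$ of degree at most $n$.*

*(b) If $\|\nabla u\|_i<1$ on the support of $a$, then $\int ae^{\mathrm itu}d(\nu_i-\mu_i)=O(\lambda^{-N})$ uniformly for $|t|\le\lambda$.*

*(c) $\int(1-a)e^{\mathrm i\xi\cdot x}d(\nu_i-\mu_i)=O(\lambda^{-N})$ uniformly for $\|\xi\|_i\le\lambda/2$.*

**Theorem V.1.** *If $S$-almost every point of $\Gamma$ is regular, then*
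$$
W_n=R^*+\frac{\pi^2}{6n}\int_\Gamma\zeta\,dS+o(1/n).
$$

*Proof.* Put $Y(x)=\sum_i\sup_{|y-x|\le1}|\nabla f_i(y)|$. The set $\Gamma$ lies in finitely many quadrics, so its area in a ball grows polynomially with the radius. Hence $\int_\Gamma Y\,dS<\infty$. Also $\zeta\le CY$.

*Localization.* Fix $\varepsilon\in(0,1/2)$ and $M\ge2$. At a regular point $x_0$ put $D=f_i-f_j$, with the labels chosen so that $\beta:=\|\nabla D(x_0)\|_i\ge\|\nabla D(x_0)\|_j$. Let $u=D/\beta$. On every small enough ball $V$ centered at $x_0$,
$$
\|\nabla u\|_i>1-\varepsilon,\qquad \max(\|\nabla u\|_i,\|\nabla u\|_j)<1+\varepsilon,
$$
$$
\min(f_i,f_j)-M|D|>\max\{0,\ f_l:l\ne i,j\}.
$$
By Vitali's covering theorem we can choose finitely many disjoint such balls, and smooth functions $0\le a_V\le1$ supported in them, so that $a=\sum_Va_V$ equals $1$ on an open set $\mathcal O$ with $\int_{\Gamma\setminus\mathcal O}Y\,dS<\varepsilon$.

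The function $A_V(v)=\int_{u=v}a_V|\nabla u|^{-1}dS$ is smooth and compactly supported. The coarea formula gives $\int a_VF(u)\,dx=\int A_VF\,dv$ for locally bounded measurable $F$. On $\Gamma\cap V$ we have $\zeta=\beta|\nabla u|^{-1}\max(\|\nabla u\|_i,\|\nabla u\|_j)^2$. Therefore
$$
\sum_V\beta_VA_V(0)=\int_\Gamma\zeta\,dS+O(\varepsilon), \tag{8}
$$
with a constant depending only on $\mu$.

*Lower bound.* Let $T=\lambda/(1-\varepsilon)$. In each ball add $g=a_VD\,(F_M(Tu)-1)$ to $f_i$. Then $D+g=D\,(1-a_V+a_VF_M(Tu))$ and $|g|\le M|D|$. So the new densities are positive, and the old Bayes classifier $\hat y$ remains optimal. By (4), each ball increases its error by
$$\int_{u<0}g\,dx=\kappa_M\beta_VA_V(0)T^{-2}+O(T^{-3}).$$
Apply Lemma V.1(a) to the phases $\pm mu/(1-\varepsilon)$, $1\le m<M$. It shows that Lemma III.1 applies with $\eta=O(\lambda^{-3})$. Use (8) and $\lambda^2\sim2n$, and let $n\to\infty$, then $\varepsilon\to0$, then $M\to\infty$. This gives the lower bound.

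*Upper bound.* Let $h=2\pi(1+\varepsilon)/\lambda$, and let $\psi^V$ select the classes $i$ and $j$ with probabilities $\frac12(1\pm H(u/h))$. Independently of $\varepsilon$, fix a random vector $Z$ with a Schwartz density whose characteristic function is supported in $\{\max_l\|\xi\|_l\le1/2\}$. Define
$$
\psi^0_l(x)=\Pr\{\hat y(x+Z/\lambda)=l\},\qquad\psi=\sum_Va_V\psi^V+(1-a)\psi^0 .
$$

We claim that $E(\psi,\nu)=E(\psi,\mu)+o(1/n)$ uniformly in $\nu$. For the terms $a_V\psi^V$ this follows from (6) and Lemma V.1(b). In the definition of $\psi_l^0$, add the condition $|x+Z/\lambda|\le n$. By Chebyshev's inequality this changes the integrals by $O(n^{-2})$. The truncated function has a Fourier transform bounded by $Cn^d$ and supported in $\{\|\xi\|_l\le\lambda/2\}$. Fourier inversion and Lemma V.1(c) prove the claim.

It remains to bound $E(\psi,\mu)-R^*=\int\sum_l\psi_l(f_{\hat y}-f_l)\,dx$. By (7) and dominated convergence, the ball $V$ contributes
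$$
\frac{\beta_V}2\int A_V(v)|v|\,|\operatorname{sgn}v-H(v/h)|\,dv=\Big(\frac{\beta_VA_V(0)}{12}+o(1)\Big)h^2 .
$$
The term $(1-a)\psi^0$ contributes the expectation of $I(Z/\lambda)$, where
$$
I(z)=\int(1-a(x))\big(f_{\hat y(x)}(x)-f_{\hat y(x+z)}(x)\big)dx\le1 .
$$

Choose $\delta\in(0,1]$ so that $\Gamma_\delta=\{w\in\Gamma:\operatorname{dist}(w,\mathcal O^c)\le\delta\}$ has $\int_{\Gamma_\delta}Y\,dS<\varepsilon$. Let $|z|\le\delta$. For almost every $x$, the segment $[x,x+z]$ meets $\Gamma$ in finitely many points, none of them an endpoint. If $a(x)<1$, they all lie in $\Gamma_\delta$. When the selected class changes from $l$ to $l'$ at such a point $w$, we have $f_l(w)=f_{l'}(w)$, and so $|f_l(x)-f_{l'}(x)|\le|z|Y(w)$. Telescoping, and then applying the area formula to $(w,\theta)\mapsto w-\theta z$ on $\Gamma_\delta\times[0,1]$, we get
$$
I(z)\le|z|\int\sum_{w\in\Gamma_\delta\cap[x,x+z]}Y(w)\,dx\le|z|^2\int_{\Gamma_\delta}Y\,dS\le\varepsilon|z|^2 .
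$$
Since $\Pr\{|Z|>\delta\lambda\}=o(\lambda^{-2})$, this term contributes at most $(C\varepsilon+o(1))/n$. Finally, $h^2/12\sim(1+\varepsilon)^2\pi^2/(6n)$. Use (8) and let $\varepsilon\to0$. ∎

For two equally likely classes with a common covariance and Mahalanobis distance $\varrho>0$, the theorem reads
$$
W_n=\Phi(-\varrho/2)+\frac{\pi^2\varrho\,\phi(\varrho/2)}{12\,n}+o(1/n)
$$
in every dimension. Here $\phi$ and $\Phi$ are the standard normal density and distribution function.

## VI. Discussion and Open Questions

For two classes, the bound of [1] uses the smaller of the two Christoffel functions, to the first power. The true excess over $R^*$ is governed by the square of the larger one. In the Gaussian case, the class with the larger variance across the boundary sets the cost, and that cost decays only like $1/n$.

Several questions remain. We have not quantified the $o(1)$ in (1), or treated densities that meet tangentially. We do not know the best constant in Lemma IV.1. Beyond Gaussians, a multivariate version of (1) would seem to need a directional form of Lemma III.2.

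## Appendix

### A. Existence of Measures With Given Moments

We recall a standard argument; on the line the conclusion is the positive definite case of [10]. Let $\mathcal C$ be the convex cone generated by the point evaluations on polynomials of degree at most $n$. Its dual is the cone of nonnegative polynomials, so its closure consists of all functionals that are nonnegative on that cone. By compactness, a functional that is strictly positive on every nonzero nonnegative polynomial is interior to $\overline{\mathcal C}$. A finite-dimensional convex set has the same interior as its closure. The functional therefore lies in $\mathcal C$ and is represented by a positive atomic measure.

### B. Proof of Lemma III.2

Take $x_0=0$, and choose $\alpha>0$ so that $f$ is bounded below by a positive constant on $[-\alpha,\alpha]$. Let $K(z)$ be the maximum of $|Q(z)|^2$ over complex polynomials with $\deg Q\le k$ and $\int|Q|^2d\mu=1$. Then $K(\bar z)=K(z)$, and $K$ is nondecreasing in $k$.

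*Growth of $K$.* We use the Bernstein–Szegő theorem [11, Section 1.7]. For a finite measure $\sigma$ of infinite support on the unit circle, it provides a polynomial $q_k$ of degree at most $k$, without zeros in the closed disc, such that
$$\int|q|^2d\sigma=\int|q/q_k|^2\,\frac{d\theta}{2\pi}\qquad(\deg q\le k).$$
Apply it to the image of $(1+x^2)^k\mu$ under $x\mapsto(x-\mathrm i)/(x+\mathrm i)$, and put $\varphi(z)=(z+\mathrm i)^kq_k\big(\frac{z-\mathrm i}{z+\mathrm i}\big)$. Then $\varphi$ has degree exactly $k$, has no zeros in the closed upper half-plane, and satisfies
$$
\int|Q|^2d\mu=\int\Big|\frac Q\varphi\Big|^2\frac{ds}{\pi(1+s^2)}\qquad(\deg Q\le k). \tag{9}
$$

Let $z=x+\mathrm iy$ with $y>0$. Since $|s-\mathrm i|\le|s-z|+|z-\mathrm i|$ and $|s-z|\ge y$, the Poisson kernel satisfies
$$
\Pi_z(s)=\frac y{\pi|s-z|^2}\le\frac{\Lambda(z)}{\pi(1+s^2)},\qquad\Lambda(z)=\frac{5(1+|z|^2)}y .
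$$
The bounded analytic function $Q/\varphi$ is its own Poisson integral. So (9) and the Cauchy–Schwarz inequality give $K\le\Lambda|\varphi|^2$. The choice $Q=\varphi$ gives $K\ge|\varphi|^2$.

Let $u=\log|\varphi|^2$ on $\mathbb R$. Factoring $\varphi$ shows that $\log|\varphi(z)|^2=\int u\,\Pi_z$. Jensen's inequality and (9), with $Q=1$ and with $Q=\varphi$, give
$$
\exp\int u_-\Pi_z\le1+\int|\varphi|^{-2}\Pi_z\le C\Lambda,\qquad
\exp\int_{-\alpha}^\alpha u_+\Pi_z\le1+\int_{-\alpha}^\alpha|\varphi|^2\Pi_z\le C\Lambda .
$$
The last step uses the lower bound on $f$. With $U(z)=\int_{|s|>\alpha}u_+\Pi_z$ we obtain
$$
\frac{e^{U(z)}}{C\Lambda(z)}\le K(z)\le C\Lambda(z)^2e^{U(z)}. \tag{10}
$$
Define $\Omega_n=\Omega=\pi^{-1}\int_{|s|>\alpha}u_+(s)s^{-2}ds$. Comparing $|s-z|$ with $|s|$ gives
$$
\frac{\Omega y}{(1+|z|/\alpha)^2}\le U(z)\le\frac{\Omega y}{(1-|z|/\alpha)^2}, \tag{11}
$$
where the right inequality requires $|z|<\alpha$. Choose $\delta\in(0,1)$, independent of $n$, so that $|U(z)-\Omega y|\le\varepsilon\Omega y/2$ for $|x|,y\le\delta$. We require $a$ to be supported in $(-\delta,\delta)$.

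*Part (b).* For fixed nonreal $z$, Hamburger's criterion [6] says that $K(z)\to\infty$ if and only if $\mu$ is determinate. Use (10) and (11) at $z=\mathrm i\alpha/2$.

*Part (a).* We use almost analytic extensions, as in the Helffer–Sjöstrand calculus [12]. Let $\chi$ be smooth, supported in $(-\delta,\delta)$, and equal to $1$ near $0$. For $m\ge2$ set
$$
\tilde a(z)=\chi(y)\sum_{j=0}^ma^{(j)}(x)\frac{(\mathrm iy)^j}{j!},\qquad\text{so that}\qquad|\bar\partial\tilde a|\le C\|a\|_{C^{m+1}}|y|^m .
$$
By conjugation we may assume $t>0$. Stokes' theorem in the upper half-plane and (10) give
$$
\Big|\int Q^2ae^{\mathrm itx}dx\Big|\le2\iint_{y>0}|\bar\partial\tilde a|\,|Q(z)|^2e^{-ty}\,dx\,dy
\le C\int Q^2d\mu\int_0^\delta y^{m-2}e^{((1+\varepsilon/2)\Omega-t)y}dy .
$$
The exponent is at most $-\varepsilon ty/4$, so the last integral is $O(t^{1-m})$. Take $m=N+1$.

*Part (c).* For nonreal $z$, choose $Q$ of degree at most $k$ with $Q(z)=1$ and $\int|Q|^2d\mu=1/K(z)$. The function $(1-Q(s)^2)/(s-z)$ is a polynomial of degree below $2k$. This gives the Weyl-disc estimate
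$$
\Big|\int\frac{d(\nu-\mu)(s)}{s-z}\Big|=\Big|\int\frac{Q(s)^2}{s-z}\,d(\nu-\mu)(s)\Big|\le\frac2{|y|K(z)}. \tag{12}
$$
For smooth compactly supported $F$ on $\mathbb C$, the Cauchy–Pompeiu formula reads $F(s)=\pi^{-1}\iint\bar\partial F(z)(s-z)^{-1}dx\,dy$. Take $F=\tilde ae^{\mathrm itz}$ and use (10) and (12):
$$
\Big|\int ae^{\mathrm itx}d(\nu-\mu)\Big|\le C\int_0^\delta y^{m-2}e^{(|t|-(1-\varepsilon/2)\Omega)y}dy=O(\Omega^{1-m}).
$$

For the second statement let $T=\Omega^{1/4}$ and $w_T(x)=w(x)\chi(x/T)$. For large $n$, the $C^{m+1}$ norms of $w_T$ are bounded, and its extension is supported in $|x|\le T$, $|y|\le1$. On this set, for $y>0$, (10) and (11) give $1/K\le CT^2y^{-1}e^{-c\Omega y/T^2}$ with $c>0$. The same argument now yields
$$\int w_T\,d(\nu-\mu)=O\big(T^3(\Omega/T^2)^{1-m}\big),$$
which is $O(\Omega^{-N})$ for large $m$. The bounded function $w-w_T$ vanishes for $|x|\le cT$. Once $n\ge4N$, Markov's inequality for the moment of order $4N$ bounds its integrals against $\nu$ and $\mu$ by $CT^{-4N}=C\Omega^{-N}$.

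*Part (d).* Choose $a$ with $0\le a\le1$ and $a(0)=1$, supported where $|f-f(0)|\le\varepsilon f(0)$. With $T=(1+\varepsilon)\Omega$, Poisson summation and (a) give
$$
\frac{2\pi}TQ(0)^2\le\frac{2\pi}T\sum_{j\in\mathbb Z}(aQ^2)\Big(\frac{2\pi j}T\Big)=\sum_{j\in\mathbb Z}\int aQ^2e^{\mathrm ijTx}dx\le\Big(\frac1{(1-\varepsilon)f(0)}+o(1)\Big)\int Q^2d\mu .
$$
Minimizing over $Q$ and letting $\varepsilon\to0$ shows that $\liminf\Omega\ell(0)\ge2\pi f(0)$.

Conversely, the proof of Lemma III.1 provides $\nu\in\mathcal M_n(\mu)$ with an atom of mass at least $(1-\varepsilon)\ell(0)$ at $0$. The function $\Psi(x)=\int_{-1}^1(1-|t|)e^{\mathrm itx}dt$ is nonnegative, equals $1$ at $0$, and has integral $2\pi$. With $T=(1-\varepsilon)\Omega$, part (c) gives
$$
(1-\varepsilon)\ell(0)\le\int a(x)\Psi(Tx)\,d\nu\le\frac{2\pi(1+\varepsilon)f(0)}T+O(\Omega^{-2}).
$$
Hence $\limsup\Omega\ell(0)\le2\pi f(0)$. ∎

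### C. Proof of Lemma V.1

After an affine change of variables and a normalization, $\mu_i$ is the standard Gaussian measure $\gamma$ and $\|\cdot\|_i$ is the Euclidean norm. Let $r$ be a nonnegative polynomial of degree at most $n$, and let $\nu\in\mathcal M_n(\gamma)$. We first show that
$$
\Big|\int re^{\mathrm i\xi\cdot x}d\gamma\Big|\le e^{-(|\xi|-\lambda)^2/2}\int r\,d\gamma\qquad(|\xi|\ge\lambda), \tag{13}
$$
and that for each fixed $\theta<1$ there is $c>0$ with
$$
\int e^{\mathrm i\xi\cdot x}d(\nu-\gamma)=O(e^{-ck})\qquad(|\xi|\le\theta\lambda). \tag{14}
$$
Passing from moments to characteristic functions is classical (see, e.g., [13]); here we need the exact threshold $\lambda$. Integrating out the directions orthogonal to $\xi$ reduces both statements to $d=1$.

For (13) we may take $r=Q^2$ and $\xi>0$. The orthonormal Hermite polynomials satisfy $P_j'=\sqrt jP_{j-1}$. So differentiation has norm $\sqrt k$ on polynomials of degree at most $k$ in $L^2(\gamma)$, and Taylor's formula gives $\|Q(\cdot+\mathrm iy)\|\le e^{y\sqrt k}\|Q\|$ for $y\ge0$. Moving the contour to $\mathbb R+\mathrm iy$ bounds the integral by $e^{-\xi y+y^2/2+\lambda y}\|Q\|^2$. Take $y=\xi-\lambda$.

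For (14) we use a residual argument of the kind familiar from Krylov approximation of the exponential [14]. Put $c_j(s)=e^{-s^2/2}(\mathrm is)^j/\sqrt{j!}$ and $Q_s=\sum_{j<k}c_j(s)P_j$. The recurrence $xP_j=\sqrt{j+1}P_{j+1}+\sqrt jP_{j-1}$ gives
$$
\partial_sQ_s-\mathrm ixQ_s=\mathrm i\sqrt k\,(c_kP_{k-1}-c_{k-1}P_k),\qquad Q_0=1 .
$$
Both $P_{k-1}$ and $P_k$ have norm one in $L^2(\nu)$. Integrating $\partial_s(e^{-\mathrm isx}Q_s)$ therefore gives
$$
\|e^{\mathrm isx}-Q_s\|_{L^2(\nu)}\le\sqrt k\int_0^{|s|}\big(|c_k(t)|+|c_{k-1}(t)|\big)dt .
$$
Since $|c_j(t)|^2\le\big((t^2/j)e^{1-t^2/j}\big)^j$, this is $O(e^{-ck})$ for $|s|\le\theta\sqrt k$. Hence $e^{2\mathrm isx}-Q_s^2$ is $O(e^{-ck})$ in $L^1(\nu)$, and likewise in $L^1(\gamma)$. The polynomial $Q_s^2$ has the same integral under both measures, which proves (14).

For (a), let $F=ae^{\mathrm i\lambda u}/f$, where $f$ is the density of $\gamma$. Choose $\theta>1$ below the minimum of $|\nabla u|$ on the support of $a$. Fourier inversion gives
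$$
\int r\,ae^{\mathrm i\lambda u}dx=(2\pi)^{-d}\int\hat F(\xi)\int re^{\mathrm i\xi\cdot x}d\gamma\,d\xi .
$$
For $|\xi|\le\theta\lambda$, the phase $\lambda u-\xi\cdot x$ has gradient at least $c\lambda$. Repeated integration by parts then makes $\hat F(\xi)$ smaller than any power of $1/\lambda$, while the inner integral is at most $\int r\,d\gamma$ in absolute value. For $|\xi|>\theta\lambda$, use (13) and $\|\hat F\|_{L^1}=O(\lambda^{d+1})$.

For (b), let $F=ae^{\mathrm itu}$, and choose $\theta<1$ above the maximum of $|\nabla u|$ on the support of $a$. Integration by parts gives $|\hat F(\xi)|\le C_m|\xi|^{-m}$ for $|\xi|\ge\theta\lambda$ and every $m$, uniformly in $|t|\le\lambda$. For $|\xi|\le\theta\lambda$, the transform $\hat F$ is bounded and (14) applies. Fourier inversion gives (b).

For (c), apply (14) with $\theta=3/4$. It handles $e^{\mathrm i\xi\cdot x}$ directly. The transform of $ae^{\mathrm i\xi\cdot x}$ is $\hat a(\cdot-\xi)$, which has bounded $L^1$ norm and has $L^1$ mass $O(\lambda^{-N})$ outside the ball of radius $3\lambda/4$. ∎
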